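# Nash Neighbors without a Similarity Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$ nearest neighbors of a query depend only on the order of the distances. Nash nearest neighbor search, recently proposed for diverse retrieval, also depends on how distances are converted into similarities, and on a smoothing constant. We ask whether one set of $k$ vectors can be near-optimal under all such choices, and we determine the unavoidable loss.

With one attribute per vector, the loss in Nash social welfare is exactly a factor $e^{1/e}$. With up to $m$ attributes per vector, and $k$ large relative to the number of attributes, it is $\ln m+\ln\ln m+1+o(1)$. For the logarithm of Nash social welfare, with any number of attributes and $m\le 2^{\sqrt k}$, it is $\Theta(R/\log R)$, where $R=\log(2k)\log(2m)$. The upper bounds come from deterministic rules that see only the ranking. The lower bounds hold for randomized rules of unlimited computational power. Among the $p$-means with finite $p<1$, only Nash social welfare has bounded loss in the single-attribute setting.

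## 1 Introduction

Nearest neighbor search (NNS) retrieves the $k$ input vectors closest to a query. When the vectors carry attributes, such as a seller or a color, one often wants the results to be spread over these attributes. Anand et al. [2] achieve this with a quota on the number of results per attribute.

Barman, Das, Gupta and Shiragur [1] replace quotas by a welfare objective. Each attribute is an agent whose utility is the total similarity of the results that carry it. Their Nash nearest neighbor search problem (NaNNS) maximizes the geometric mean of these utilities, each shifted by a constant $\eta$. They solve it exactly when every vector has one attribute. For several attributes per vector and $\eta=1$, they approximate the logarithm of the objective within $1-1/e$.

This formulation needs an input that NNS does not. A distance $x$ can be turned into a similarity by $1/x$, by $e^{-x^2}$, or by any other decreasing function. NNS is indifferent to the choice, but NaNNS is not, and there is no canonical choice. The experiments in [1] use a shifted cosine on one dataset and a reciprocal distance on another, with values of $\eta$ between $0.0001$ and $50$. We therefore ask:

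> *Is there a single set of $k$ vectors whose Nash social welfare is near-optimal for every decreasing similarity function and every $\eta$?*

Following Procaccia and Rosenschein [3], we call the worst-case loss of such a set its *distortion*.

Two earlier results are closest to ours. Ebadian, Kahng, Peters and Shah [4] study lotteries over alternatives when each voter reports a ranking. They show that the optimal Nash distortion is logarithmic in the number of alternatives. Banerjee, Gkatzelis, Hossain, Jin, Micha and Shah [5] divide a unit budget online among public goods with binary values. For $N$ agents, they place the optimal Nash ratio between $H_N/2$ and $2\ln(2N)$, where $H_N$ is the harmonic number.

Both results concern divisible outcomes and are tight up to constant factors. In neighbor search, each vector is indivisible and can be returned only once, and all agents share one ranking. The governing parameter turns out to be the number $m$ of attributes *per vector*, and we determine the distortion up to an additive $o(1)$.

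### Our Contributions

- In the single-attribute setting, equal quotas have distortion $e^{1/e}\approx1.445$, and no rule does better (Theorem 1). Thus, when the similarity scale is unknown, the quota approach is a worst-case optimal way to pursue the welfare objective proposed to replace it.

- In the multi-attribute setting, a one-pass rule has distortion $\ln m+\ln\ln m+1+o(1)$ for large $k$ (Theorem 2). All three terms are optimal (Theorem 3).

- For the logarithmic objective of [1], we find the optimal distortion up to a constant factor, for any number of attributes (Theorem 4). It is $\Theta(\log k/\log\log k)$ already for $m=1$. The same output serves all concave objectives at once.

- For every other $p$-mean with finite $p<1$, the distortion is unbounded even for $m=1$ (Proposition 5).

## 2 Problem Formulation and Main Results

Fix a query, and list the input vectors $P=\{v_1,\dots,v_n\}$ by increasing distance from it. Write $P_i=\{v_1,\dots,v_i\}$. Each vector has an attribute set $\mathrm{atb}(v)\subseteq[c]$ with $1\le|\mathrm{atb}(v)|\le m$, and $D_\ell$ is the set of vectors with attribute $\ell$. A set $S\subseteq P$ is *feasible* if $|S|\le k$. All our objectives are monotone, so smaller sets can be padded to size $k$.

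### 2.1 Our Results

A *calibration* consists of similarities $\sigma(v_1)\ge\dots\ge\sigma(v_n)\ge0$ and a constant $\eta>0$. As in [1], it defines
$$u_\ell(S)=\sum_{v\in S\cap D_\ell}\sigma(v),\qquad \mathrm{NSW}(S)=\prod_{\ell=1}^c\big(\eta+u_\ell(S)\big)^{1/c}.$$

**Definition 1 (Distortion).** Let $W$ be an objective that depends on the calibration. A feasible set $S$, possibly random, has distortion at most $\rho$ for $W$ if
$$\mathbb E\,[W(S)]\ \ge\ \frac1\rho\,\max_{|O|\le k}W(O)\qquad\text{for every calibration.}$$
Unless stated otherwise, $W=\mathrm{NSW}$.

Every instance can be realized on the real line, with the query at $0$ and $v_i$ at $i$. The similarities of any calibration are then a nonincreasing function of distance. Hence our lower bounds also apply to rules that know the distances. By continuity, they persist if similarities must be positive and strictly decreasing.

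**Example 1 (One ranking, opposite answers).** Let $m=1$ and $c=k$. Give each attribute $k$ vectors, and rank $D_1$ first. If $\sigma\equiv1$, an optimal set has one vector of each attribute. If $\sigma$ is the indicator of $D_1$, the optimal set is $D_1$. So the two extremes in Examples 1 and 2 of [1] can occur for the same data and the same query.

**Results for the Single-Attribute Setting.** The round-robin rule lets the attributes take turns choosing their nearest remaining vector; see Section 3.

**Theorem 1.** *For $m=1$ and all $k$ and $c$, round robin has distortion at most $e^{1/e}$. For every $\varepsilon>0$, there is an instance with $m=1$ on which every random feasible set has distortion at least $e^{1/e}-\varepsilon$.*

**Results for the Multi-Attribute Setting.** Let $\lambda_m$ be the unique solution in $[1,\infty)$ of
$$\lambda=1+\ln(m\lambda).$$
Then $\lambda_1=1$ and $\lambda_m=\ln m+\ln\ln m+1+o(1)$. Define $g(x)=e^{x/e}$ for $0\le x\le e$, and $g(x)=x$ for $x\ge e$.

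**Theorem 2.** *If $k>c$, Algorithm 1 returns a feasible set with distortion at most*
$$g\Big(\lambda_m\cdot\frac{k+c}{k-c}\Big).$$
*It makes one pass over the ranking and uses $O(m)$ operations per vector.*

In particular, the distortion is $O(\log 2m)$ whenever $k\ge2c$.

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $m$, there are instances with $k/c$ arbitrarily large on which every random feasible set has distortion at least $\ln m+\ln\ln m+1-\varepsilon$.*

Let $\rho_m$ be the limit, as $\kappa\to\infty$, of the optimal worst-case distortion over instances with $k\ge\kappa c$. Theorems 2 and 3 give
$$\rho_m=\ln m+\ln\ln m+1+o(1).$$
Theorem 2 needs some lower bound on $k$, as the next example shows.

**Example 2 (Too few results).** Let $c=k+1$. Set $\mathrm{atb}(v_i)=\{i\}$ for $i\le k$ and $\mathrm{atb}(v_{k+1})=\{k,k+1\}$, and let $\eta\to0$. Under $\sigma=(1,\dots,1,0)$, every feasible set other than $P_k$ loses an unbounded factor. Under $\sigma\equiv1$, so does $P_k$, because another feasible set covers all the attributes. Thus no deterministic set has finite distortion.

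**Results for Other Objectives.** For $\eta=1$, the logarithm of NSW is $\frac1c\sum_\ell\ln(1+u_\ell(S))$. Here no relation between $k$ and $c$ is needed.

**Theorem 4.** *Let $k\ge2$, $m\le2^{\sqrt k}$ and $R=\log_2(2k)\log_2(2m)$.*

1. *A deterministic one-pass rule returns a feasible set with distortion $O(R/\log R)$ for all the objectives $\sum_\ell\varphi(u_\ell(S))$ simultaneously, where $\varphi$ is concave and nondecreasing with $\varphi(0)=0$.*
2. *On some instance, every random feasible set has distortion $\Omega(R/\log R)$ for $\log\mathrm{NSW}$ with $\eta=1$. This holds even if similarities are restricted to $[0,1]$.*

The $p$-mean welfare is $M_p(S)=\big(\frac1c\sum_\ell(\eta+u_\ell(S))^p\big)^{1/p}$. For $m=1$ and $p=1$, the set $P_k$ has distortion $1$. Appendix A treats the remaining exponents.

**Proposition 5.** *Fix $p\in(-\infty,1)\setminus\{0\}$. There are instances with $m=1$ and arbitrarily large $c$ on which every random feasible set has distortion $\Omega_p(\log c)$ for $M_p$.*

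**Two Observations.** First, $\ln g$ is concave and nondecreasing, and $g(x)\ge\max\{1,x\}$. Hence, for $z_1,\dots,z_c\ge0$, Jensen's inequality gives
$$u_\ell(O)\le\max\{1,z_\ell\}\,u_\ell(S)\ \text{ for all }\ell\quad\Longrightarrow\quad \mathrm{NSW}(O)\le g\Big(\frac1c\sum_\ell z_\ell\Big)\,\mathrm{NSW}(S).\tag{1}$$

Second, suppose a distribution on finitely many calibrations satisfies
$$\mathbb E\Big[\frac{W(S)}{\max_{|O|\le k}W(O)}\Big]\le\frac1\rho\qquad\text{for every fixed feasible }S.\tag{2}$$
Then, by averaging, every random feasible set has distortion at least $\rho$. Our calibrations often involve a parameter $\xi\to0$. An instance has finitely many feasible sets, so bounds obtained in this limit are uniform in $S$.

## 3 Distortion in the Single-Attribute Setting

Number the attributes in the order of their first appearance in the ranking, with unused attributes last. Round robin cycles through $1,\dots,c$. On its turn, attribute $\ell$ adds the first unselected vector of $D_\ell$, if there is one. The rule stops when it has $k$ vectors or has exhausted $P$. Like the algorithm of [1], it needs only the $k$ nearest neighbors within each $D_\ell$.

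The constant $e^{1/e}$ arises here much as it does in the analysis of EF1 allocations under identical valuations [6].

### 3.1 Proof of Theorem 1

*Upper bound.* Let $\mathrm{ALG}$ be the output, and write $k=jc+r$ with $0\le r<c$. Put $k_\ell=j+1$ for $\ell\le r$, and $k_\ell=j$ otherwise. Then $\mathrm{ALG}$ contains the first $\min\{k_\ell,|D_\ell|\}$ vectors of $D_\ell$.

Fix a calibration. We claim that some optimal set $O$ uses an initial segment of the attributes. Suppose $O$ has no vector of attribute $\ell$ but contains $v'\in D_{\ell'}$ with $\ell'>\ell$. The first vector $v$ of $D_\ell$ satisfies $\sigma(v)\ge\sigma(v')$. Adding $v$ multiplies $\mathrm{NSW}^c$ by $1+\sigma(v)/\eta$. Removing $v'$ divides it by at most $1+\sigma(v')/\eta$. So the exchange preserves optimality. It also lowers the sum of the attribute numbers in $O$, so repeating it proves the claim.

Let $y_\ell=|O\cap D_\ell|$. Similarities are nonincreasing within $D_\ell$, so whenever $k_\ell\ge1$,
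$$u_\ell(O)\le\max\{1,y_\ell/k_\ell\}\,u_\ell(\mathrm{ALG}).$$

**Case 1:** $O$ uses only attributes in $[r]$. Set $z_\ell=y_\ell/(j+1)$. Then $\sum_\ell z_\ell\le k/(j+1)\le c$.

**Case 2:** $O$ uses all of the attributes $1,\dots,r+1$. Then $k>r$, so $j\ge1$. Set $z_\ell=(y_\ell-1)/j$ for $\ell\le r$, and $z_\ell=y_\ell/j$ otherwise. These numbers are nonnegative, and $\sum_\ell z_\ell\le(k-r)/j=c$. Moreover, $y_\ell/(j+1)\le(y_\ell-1)/j$ whenever $y_\ell\ge j+1$.

In both cases (1) applies, and gives distortion at most $g(1)=e^{1/e}$.

*Lower bound.* Choose positive integers $h<c$ and $y$, and let $k=c+hy$. Give every attribute $k$ vectors, and rank the classes in the order $D_1,\dots,D_c$.

Draw a uniformly random $h$-subset $H\subseteq[c]$, and let $\xi\in(0,1)$. For $\ell\in H$, all vectors of $D_\ell$ have similarity $\xi^\ell$. For $\ell\notin H$, the first has similarity $\xi^\ell$ and the others have $\xi^{\ell+1}$. With $\eta=\xi^{c+1}$, this is a calibration.

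Let $O$ contain $y$ vectors of each attribute in $H$ and the first vector of every other attribute. For a fixed feasible $S$ with $x_\ell=|S\cap D_\ell|$, the AM–GM inequality gives
$$\limsup_{\xi\to0}\frac{\mathrm{NSW}(S)}{\mathrm{NSW}(O)}\le\prod_{\ell\in H}\Big(\frac{x_\ell}y\Big)^{1/c}\le\Big(\frac{\sum_{\ell\in H}x_\ell}{hy}\Big)^{h/c}.$$
By concavity, the right side has expectation at most $\big(\frac hc\cdot\frac k{hy}\big)^{h/c}$. Let $y\to\infty$ and then $h/c\to1/e$. The bound tends to $e^{-1/e}$, and (2) finishes the proof. ∎

## 4 Distortion in the Multi-Attribute Setting

### 4.1 Algorithm for the Multi-Attribute Setting

Algorithm 1 uses a soft quota $b$. An attribute below its quota casts a full vote for each of its vectors. Beyond the quota, its vote decays in inverse proportion to its counter. A vector is accepted if its votes total at least one.

Reserving each agent's first good and thresholding a sum of reciprocal utilities are ideas from the set-aside greedy algorithm of [5]. The additional idea here is to advance the counters only fractionally when a vector has votes to spare. The rest of that vector is treated as free, which lets us compare with an optimal set that also contains it.

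> **Algorithm 1: SoftQuota**
>
> 1. Set $b=\dfrac{k-c}{c\,\lambda_m}$, $\mathrm{ALG}=\emptyset$, and $w_\ell=0$ for all $\ell\in[c]$.
> 2. For $v=v_1,\dots,v_n$, compute $\gamma_v=\sum_{\ell\in\mathrm{atb}(v)}\min\{1,\,b/(w_\ell+1)\}$, and apply the first case that holds.
>    - (a) If $v$ is the first vector of some $D_\ell$, add $v$ to $\mathrm{ALG}$ and set $\theta_v=0$.
>    - (b) If $\gamma_v\ge1$, add $v$ to $\mathrm{ALG}$, set $\theta_v=1/\gamma_v$, and increase $w_\ell$ by $\theta_v$ for each $\ell\in\mathrm{atb}(v)$.
>    - (c) Otherwise, reject $v$ and set $\theta_v=1$.
> 3. Return $\mathrm{ALG}$.

In all three cases, $0\le\theta_v\le1$ and $\theta_v\gamma_v\le1$.

### 4.2 Proof of Theorem 2

The theorem follows from two lemmas, which we prove afterwards.

**Lemma 6 (Feasibility).** *$|\mathrm{ALG}|\le k$.*

**Lemma 7 (Prefix Comparison).** *For every feasible $O$, there are $z_1,\dots,z_c\ge0$ with $\sum_\ell z_\ell\le(k+c)/b$ such that, for all $\ell$ and $i$,*
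$$|O\cap D_\ell\cap P_i|\le\max\{1,z_\ell\}\;|\mathrm{ALG}\cap D_\ell\cap P_i|.$$

*Proof of Theorem 2.* Put $\sigma(v_{n+1})=0$. Every set $S$ satisfies
$$u_\ell(S)=\sum_{i=1}^n\big(\sigma(v_i)-\sigma(v_{i+1})\big)\,|S\cap D_\ell\cap P_i|,$$
and the coefficients are nonnegative. Lemma 7 therefore gives the hypothesis of (1) under every calibration. It remains to note that
$$\frac1c\sum_\ell z_\ell\le\frac{k+c}{bc}=\lambda_m\,\frac{k+c}{k-c}.\qquad∎$$

*Proof of Lemma 6.* Case (a) occurs at most $c$ times. Suppose case (b) occurs $t$ times. Consider the concave increasing function
$$\Phi(w)=\int_0^w\min\{1,b/x\}\,dx.$$
Since $\theta_v\le1$, each occurrence of (b) raises $\sum_\ell\Phi(w_\ell)$ by at least $\theta_v\gamma_v=1$. It raises $\sum_\ell w_\ell$ by at most $m$. Jensen's inequality now gives $t\le c\,\Phi(mt/c)$.

Write $t=\lambda bc$. If $\lambda>1$, then $\Phi(m\lambda b)=b\,(1+\ln(m\lambda))$, so $\lambda\le1+\ln(m\lambda)$. Since $\lambda-\ln\lambda$ is increasing on $[1,\infty)$, this forces $\lambda\le\lambda_m$. The same conclusion is immediate if $\lambda\le1$. Hence $t\le\lambda_mbc=k-c$. ∎

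*Proof of Lemma 7.* Let $w_\ell(v)$ be the value of $w_\ell$ just before $v$ is examined. Define
$$z_\ell=\frac1b\Big(1+\sum_{v\in O\cap D_\ell}\theta_v\min\Big\{1,\frac b{w_\ell(v)+1}\Big\}\Big).$$
Then $\sum_\ell z_\ell=\big(c+\sum_{v\in O}\theta_v\gamma_v\big)/b\le(c+k)/b$.

Fix $\ell$ and $i$. Let $X=D_\ell\cap P_i$, and let $w$ be the value of $w_\ell$ after $v_i$ is processed. If $X\subseteq\mathrm{ALG}$, there is nothing to prove.

Otherwise some vector of $X$ was rejected. Attribute $\ell$ cast less than a full vote for it, so $b<w+1$. Counters never decrease, so $\min\{1,b/(w_\ell(v)+1)\}\ge b/(w+1)$ for every $v\in X$. It follows that
$$(w+1)\,z_\ell\ \ge\ 1+\sum_{v\in O\cap X}\theta_v.\tag{3}$$

Put $f=\sum_{v\in X}(1-\theta_v)-1$. The first vector of $D_\ell$ lies in $X$ and has $\theta_v=0$, so $f\ge0$. Rejected vectors contribute nothing to $f$, and $w=\sum_{v\in\mathrm{ALG}\cap X}\theta_v$. Therefore
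$$|\mathrm{ALG}\cap X|=f+(w+1).$$
On the other hand, (3) gives
$$|O\cap X|\le f+1+\sum_{v\in O\cap X}\theta_v\le f+(w+1)\,z_\ell.$$
The lemma follows from the last two displays. ∎

### 4.3 Proof of Theorem 3

Logarithmic lower bounds such as those in [4, 5] hide which of several scales matters. In [5], goods serve more and more agents as time goes on, and the adversary ends this growth at an unknown moment. All agents advance together.

To obtain the lower-order terms, we stagger the attributes. Each passes through $T$ *ages* and appears in more vectors as it grows older. At any position in the ranking, only a small fraction of the active attributes are near their peak. The limit of $m$ attributes per vector then permits growth by a factor of about $m\ln m$, rather than $m$. The adversary lowers the similarity periodically, with a random phase, and so interrupts every attribute at a uniformly random age.

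The next lemma specifies which ages share a vector.

**Lemma 8 (Packing).** *Fix $\delta\in(0,1/10]$. Let $m$ be sufficiently large, and put $L=\ln m+\ln\ln m-6\delta$. For all sufficiently large $T$, with $K=T^2$, there are positive integers $d_0,\dots,d_{T-1}$ and sets $Z_1,\dots,Z_K\subseteq\{0,\dots,T-1\}$ such that:*

1. *each age $i$ lies in $Z_x$ for exactly $d_i$ indices $x$;*
2. *$|Z_x|\le m$ for every $x$;*
3. *with $s_i=\sum_{j=i}^{T-1}1/d_j$, we have $\sum_{i\in Z_x}s_i\le1/(L+1)$ for every $x$.*

*Proof of Theorem 3.* Apply Lemma 8 with $6\delta<\varepsilon$. For a large integer $J$, let $c=JT$ and $k=(J+1)K$. Then $k/c>T$, which is as large as we wish.

*The instance.* The ranking consists of batches $\tau=1,\dots,c+T-1$, in this order. For each $x\in[K]$, batch $\tau$ has a vector with attribute set
$$\{\tau-i:i\in Z_x\}\cap[c].$$
The vector is omitted if this set is empty. Attribute $\ell$ occurs only in the batches $\ell+i$ with $0\le i<T$, and exactly $d_i$ vectors of batch $\ell+i$ carry it.

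*The calibrations.* Draw $r$ uniformly from $[T]$, and call batch $\tau$ a *cut* if $\tau\equiv r\pmod T$. There are at most $J+1$ cuts. Let $\nu(\tau)$ be the number of cuts strictly before batch $\tau$. For $\xi\in(0,1)$, give the vectors of batch $\tau$ similarity $\xi^{\nu(\tau)}$, and set $\eta=\xi^{J+2}$. The union $O$ of the cuts is feasible.

*The comparison.* For each attribute $\ell$, there is a unique age $a_\ell\in\{0,\dots,T-1\}$ such that batch $\ell+a_\ell$ is a cut. This age is uniformly distributed. The batches $\ell,\dots,\ell+a_\ell$ have similarity $\xi^{\nu(\ell)}$, and later batches have similarity at most $\xi^{\nu(\ell)+1}$.

Fix a feasible $S$. Let $N_\ell$ count the vectors of $S\cap D_\ell$ in the batches $\ell,\dots,\ell+a_\ell$. Then
$$u_\ell(O)=\xi^{\nu(\ell)}d_{a_\ell},\qquad \eta+u_\ell(S)\le\xi^{\nu(\ell)}\big(N_\ell+(k+1)\xi\big).$$
By the AM–GM inequality,
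$$\frac{\mathrm{NSW}(S)}{\mathrm{NSW}(O)}\le\frac1c\sum_{\ell=1}^c\frac{N_\ell}{d_{a_\ell}}+(k+1)\xi.\tag{4}$$

Consider a vector of $S$ that lies in batch $\tau$ and was built from $Z_x$. For its attribute $\ell=\tau-i$, it is counted in $N_\ell$ exactly when $a_\ell\ge i$. Its expected contribution to $N_\ell/d_{a_\ell}$ is thus
$$\frac1T\sum_{j=i}^{T-1}\frac1{d_j}=\frac{s_i}T.$$
By property 3, its expected contribution to the whole sum in (4) is at most $1/(T(L+1))$. Hence
$$\mathbb E\Big[\frac{\mathrm{NSW}(S)}{\mathrm{NSW}(O)}\Big]\le\frac k{cT(L+1)}+(k+1)\xi=\frac{1+1/J}{L+1}+(k+1)\xi.$$
Take $J$ large and then $\xi$ small. By (2), we obtain a lower bound on the distortion arbitrarily close to $L+1=\ln m+\ln\ln m+1-6\delta$. ∎

*Proof of Lemma 8.* Put $t_i=iL/T$ and $d_i=\lceil Te^{\delta+t_i}\rceil$. In this proof, $o(1)$ refers to $T\to\infty$ with $m$ and $\delta$ fixed, and is uniform in $i$. Note that $d_i/K=o(1)$. Define
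$$s(t)=\frac{e^{-\delta}}L\big(e^{-t}-e^{-L}\big),\qquad V(t)=\frac1{L^2}\int_0^t\big(1-e^{y-L}\big)\,dy.$$
Convergence of Riemann sums gives
$$s_i=s(t_i)+o(1),\qquad\frac1K\sum_{j<i}d_js_j=V(t_i)+o(1).\tag{5}$$
Since $L\ge\ln m$ for large $m$, it also gives
$$\frac1K\sum_{j<T}d_j=\frac{e^\delta(e^L-1)}L+o(1)\le e^{-5\delta}m+o(1).\tag{6}$$

Let $t^*=\ln(\delta m)$. Since $t^*/L\to1$ as $m\to\infty$, we may assume that
$$3\ln L\le t^*<L\qquad\text{and}\qquad\frac{e^{-\delta}}L+\frac{3\ln L}{L^2}\le\frac{t^*-1}{L^2}\le V(t^*).\tag{7}$$
Call age $i$ *young* if $t_i\le t^*$, and *old* otherwise. The *load* of a set $Z$ is $\sum_{i\in Z}s_i$. Starting from empty sets, we insert the ages in two phases.

*Young ages.* We use a variant of Graham's largest-first scheduling rule [7]. In increasing order of $i$, insert each young age $i$ into the $d_i$ sets of smallest current load. By (5), just before this insertion each of these sets has load at most
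$$\frac{\sum_{j<i}d_js_j}{K-d_i}=V(t_i)+o(1).$$
So at the end of this phase, every load is at most $\max_{0\le t\le t^*}\big(V(t)+s(t)\big)+o(1)$.

For $t\le3\ln L$, (7) gives $V(t)+s(t)\le V(t^*)$. For $3\ln L\le t\le t^*$, we have $V(t)\le V(t^*)$ and $s(t)\le L^{-4}$. Every load is therefore at most $V(t^*)+L^{-4}+o(1)$.

*Old ages.* List $d_i$ copies of each old age $i$, in increasing order of $i$. Deal the list cyclically to $Z_1,\dots,Z_K$. Since $d_i\le K$, no set receives an age twice. This establishes property 1.

The values $s_i$ are nonincreasing along the list. Hence a copy dealt after the first round weighs no more than the average copy of the preceding round. So each set gains at most the largest old $s_i$ plus the average gain. By (5) and (7), this is at most $L^{-4}+V(L)-V(t^*)+o(1)$.

*Final loads.* Adding the two phases, every load is at most
$$V(L)+2L^{-4}+o(1)=\frac{L-1}{L^2}+\frac{e^{-L}}{L^2}+\frac2{L^4}+o(1).$$
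We have $\frac1{L+1}=\frac{L-1}{L^2}+\frac1{L^2(L+1)}$. Property 3 thus holds once $m$, and then $T$, are large.

*Cardinalities.* For large $m$ and $T$, every young age satisfies
$$s_i\ge s(t^*)-o(1)=\frac{e^{-\delta}}L\Big(\frac1{\delta m}-\frac{e^{6\delta}}{m\ln m}\Big)-o(1)\ge\frac1{2\delta mL}.$$
Loads are below $1/L$, so each set has at most $2\delta m$ young ages. By (6), it has at most $e^{-5\delta}m+2\le(1-3\delta)m+2$ old ages. The total is at most $m$ when $m\ge2/\delta$, which is property 2. ∎

## 5 Distortion for the Logarithm of Nash Social Welfare

### 5.1 Algorithm for Concave Objectives

Two scales are now unknown. One is the number of unsaturated attributes that a useful vector carries. The other is the number of vectors needed to saturate an attribute. Algorithm 2 reserves part of the budget for each pair of scales. The second scale can be discretized coarsely, which saves a factor of $\log R$.

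> **Algorithm 2: BucketQuota**
>
> 1. Set $G=\lceil\sqrt R\,\rceil$, $A=\lfloor\log_2m\rfloor+1$, $B=\lceil\log_Gk\rceil+1$, and $\mathrm{ALG}=\emptyset$.
> 2. For $0\le a<A$ and $0\le j<B$, create a bucket $(a,j)$ of capacity $h=\lfloor k/(AB)\rfloor$.
> 3. For $v=v_1,\dots,v_n$, look for a bucket $(a,j)$ that is not full and for which at least $2^a$ attributes $\ell\in\mathrm{atb}(v)$ satisfy $|\mathrm{ALG}\cap D_\ell|<G^j$. If there is one, place $v$ in one such bucket and add it to $\mathrm{ALG}$.
> 4. Return $\mathrm{ALG}$.

### 5.2 Proof of Theorem 4

*Part 1.* The assumption $m\le2^{\sqrt k}$ gives $\log R=O(\log k)$, and hence $AB=O(R/\log R)$. It also gives $AB\le(\sqrt k+1)(\log_2k+2)$, which is at most $k$ once $k$ exceeds an absolute constant.

For $k$ below that constant, return $\{v_1\}$. By subadditivity of $\varphi$, its distortion is at most $km=O(1)$. Otherwise run Algorithm 2. Its output is feasible, and $h\ge k/(2AB)$. We show that its distortion is at most $G+4AB$.

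We first reduce to truncations, a standard step in simultaneous optimization (see [8]). On any finite set of arguments, $\varphi$ agrees with a nonnegative combination of functions $\min\{u,t\}$. The output does not depend on $\sigma$, so after rescaling $\sigma$ it suffices to treat
$$F(S)=\sum_\ell\min\{1,u_\ell(S)\}.$$
Replacing $\sigma$ by $\min\{\sigma,1\}$ leaves $F$ unchanged, so assume $\sigma\le1$.

Call $\ell$ *light* if $u_\ell(\mathrm{ALG})<1/G$ at termination. Let $x_v$ be the number of light attributes of $v$. We claim that
$$x_v\,\sigma(v)\le\frac{2F(\mathrm{ALG})}h\qquad\text{for every }v\notin\mathrm{ALG}.\tag{8}$$
Assume $x_v\sigma(v)>0$. Let $a=\lfloor\log_2x_v\rfloor$, and let $j\le B-1$ be the largest index with $G^j\sigma(v)\le1$.

Suppose bucket $(a,j)$ was not full when $v$ was examined. All vectors selected by then had similarity at least $\sigma(v)$. If $j<B-1$, every light attribute therefore had fewer than $1/(G\sigma(v))<G^j$ selected vectors. If $j=B-1$, fewer than $k\le G^j$ vectors had been selected in total. In either case $v$ would have been accepted. So the bucket was full.

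Consider the pairs $(v',\ell)$ such that $v'$ is in this bucket and is among the first $G^j$ vectors of $\mathrm{ALG}\cap D_\ell$. There are at least $2^ah$ such pairs. If $\ell$ occurs in $n_\ell$ of them, then $n_\ell\le G^j\le1/\sigma(v)$. Each $v'$ precedes $v$, so $\min\{1,u_\ell(\mathrm{ALG})\}\ge n_\ell\,\sigma(v)$. Summing over $\ell$ gives $F(\mathrm{ALG})\ge2^ah\,\sigma(v)$, which proves (8).

For any feasible $O$, we conclude that
$$F(O)\le\sum_{\ell\text{ not light}}1+\sum_{\ell\text{ light}}u_\ell(\mathrm{ALG})+\sum_{v\in O\setminus\mathrm{ALG}}x_v\sigma(v)\le\Big(G+\frac{2k}h\Big)F(\mathrm{ALG}).$$
The last factor is at most $G+4AB=O(R/\log R)$.

*Part 2.* Let $B'=\lfloor\log_2k\rfloor+1$ and $k'=2^{B'-1}\in(k/2,k]$. Put $N=AB'=\Theta(R)$ and $\varepsilon=1/(4\log_2N)\le1/4$.

For $0\le a<A$ and $0\le j<B'$, create a *group* $(a,j)$. It has $k'/2^j$ disjoint blocks of $2^a$ new attributes, and each block is the attribute set of $2^j$ vectors. Every group thus has $k'$ vectors. Rank the groups by nondecreasing $a-\varepsilon j$.

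Calibration $(a,j)$ assigns similarity $2^{-j}$ to all vectors up to the end of group $(a,j)$, and $0$ to the rest. Write $F(S)=\sum_\ell\ln(1+u_\ell(S))$. Under this calibration, group $(a,j)$ is a feasible set of value $k'2^{a-j}\ln2$.

Fix a feasible $S$, with $x_{a'j'}k'$ vectors in group $(a',j')$. Then $\sum x_{a'j'}\le2$. Consider one group with $x=x_{a'j'}>0$, and put $\Delta=j'-j$.

Under calibration $(a,j)$, this group contributes to $F(S)$ only if $a'-a\le\varepsilon\Delta$. Its $k'2^{a'-j'}$ attributes have average utility at most $x2^\Delta$. By concavity, its contribution divided by the optimum is at most
$$\frac{2^{a'-a}\,2^{-\Delta}\ln(1+x2^\Delta)}{\ln2}.$$

We sum this over all calibrations. For fixed $\Delta$, the admissible values of $2^{a'-a}$ add up to at most $2\cdot2^{\varepsilon\Delta}$. With $y_\Delta=x2^\Delta$, the sum is at most
$$\frac2{\ln2}\;x^{1-\varepsilon}\sum_{\Delta\in\mathbb Z}y_\Delta^{\,\varepsilon-1}\ln(1+y_\Delta).$$
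Terms with $y_\Delta\le1$ are at most $y_\Delta^{\,\varepsilon}$, and total $O(1/\varepsilon)$. Since $\ln(1+y)\le\sqrt y$, the other terms are at most $y_\Delta^{-1/4}$, and total $O(1)$. So the group contributes $O(x^{1-\varepsilon}/\varepsilon)$ over all calibrations.

Finally, concavity gives $\sum x_{a'j'}^{1-\varepsilon}\le2N^\varepsilon=O(1)$. Averaged over the $N$ calibrations, $S$ obtains an $O(1/(\varepsilon N))=O(\log N/N)$ fraction of the optimum. Now apply (2). ∎

## 6 Conclusion

The ranking of the neighbors determines a Nash solution up to a factor of $e^{1/e}$ in the single-attribute setting. With $m$ attributes per vector and large $k/c$, the factor is $\ln m+\ln\ln m+1+o(1)$. Neither bound depends on the size of the dataset, and both are attained by forms of quota.

The exact value of $\rho_m$ for fixed $m\ge2$ remains open. Our lower bounds use similarity functions with steep drops, so narrower families, such as powers of the distance with bounded exponent, may allow smaller distortion. Finally, Algorithms 1 and 2 read the whole ranking, just as the multi-attribute algorithm of [1] reads all of $P$. We do not give a sublinear-time implementation of them.

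## Appendix A: Extension to $p$-Means

*Proof of Proposition 5.* Split $c=2^J-1$ attributes into groups $C_0,\dots,C_{J-1}$ with $|C_j|=2^j$. Let $k$ be a multiple of $2^{J+1}$, and give each attribute $k$ vectors. For a feasible $S$, let $x_jk$ be the number of its vectors with an attribute in $C_j$. Then $\sum_jx_j\le1$.

In each case below we give $J$ calibrations, each with $\eta=\xi\to0$. Under them, the ratios $M_p(S)/\max_OM_p(O)$ sum to $O_p(1)$. By (2), the distortion is $\Omega_p(J)=\Omega_p(\log c)$.

**Case 1:** $0<p<1$. Rank the groups by increasing index. Calibration $j$ has $\sigma=1$ on the groups $0,\dots,j$, and $\sigma=0$ afterwards. Let $O$ contain $k/2^j$ vectors of each attribute in $C_j$.

Put $\omega=2^{p-1}<1$ and $\Gamma=1/(1-\omega)$. Concavity within each group, followed by Hölder's inequality, gives
$$\limsup_{\xi\to0}\frac{M_p(S)}{M_p(O)}\le\Big(\sum_{i\le j}\omega^{j-i}x_i^p\Big)^{1/p}\le\Gamma^{1/p-1}\sum_{i\le j}\omega^{j-i}x_i.$$
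The sum over $j$ is at most $\Gamma^{1/p}$.

**Case 2:** $p<0$. Rank the groups by decreasing index. Calibration $j$ has $\sigma=1/\xi$ on the groups of index above $j$, and $\sigma=1$ on the others. Let $O$ contain one vector of each attribute in the former groups, and $k/2^{j+2}$ vectors of each attribute in the latter. Each of these two parts has at most $k/2$ vectors, so $O$ is feasible. It satisfies
$$\sum_\ell\big(\eta+u_\ell(O)\big)^p\le2^{j+1}\big(k/2^{j+2}\big)^p+o(1).$$
By convexity within $C_j$,
$$\sum_\ell\big(\eta+u_\ell(S)\big)^p\ge2^j\big(\xi+x_jk/2^j\big)^p.$$
Raising the quotient to the negative power $1/p$ gives $\limsup_{\xi\to0}M_p(S)/M_p(O)\le4\cdot2^{-1/p}x_j$. The sum over $j$ is at most $4\cdot2^{-1/p}$. ∎
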